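# FULL STABILITY OF LOCALLY OPTIMAL SOLUTIONS UNDER POINTWISE CONVEX CONSTRAINTS IN SOBOLEV SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lipschitzian full stability of local minimizers of $\mathcal C^2$ functionals on $H^1_0(\Omega)$, with $\Omega\subset\mathbb R^d$ bounded and $d\ge2$, under pointwise convex constraints. The perturbations are tilts, smooth changes of the objective, and translations of the feasible set. Suppose first that the *values* of a vector function are confined to an arbitrary closed convex set with nonempty interior. Then full stability holds if and only if the Hessian is a Legendre form and satisfies a strong second-order condition whose curvature term is the finite-dimensional one *convexified with respect to the multiplier*. No nondegeneracy, polyhedricity, or strict complementarity is assumed. The convexification has no effect for Lorentz and semidefinite cones, but it changes the answer for a square pyramid. Suppose next that the *gradient* of a scalar function on a Lipschitz domain is confined to a compact convex neighborhood of the origin. Then the curvature term *disappears*: for every square integrable multiplier, the Hessian alone must be positive on the functions whose gradients are orthogonal to it. In the plane this condition, together with the Legendre property, is also sufficient when all multipliers are square integrable. This covers the second-order cone constraint $|\nabla u|\le1$ on convex planar domains with a square integrable reaction. Both characterizations come with the exact modulus of tilt stability.

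**Key words.** variational analysis, full stability, tilt stability, second-order cone constraints, vector obstacle problems, gradient constraints, strong second-order sufficient condition

**AMS subject classifications.** 49J52, 49J40, 49K40, 90C31

## 1. Introduction.

We consider the stability of locally optimal solutions to the problem

$$\text{minimize }\ \varphi_0(u)\ \text{ subject to }\ u\in\mathcal K\subset H:=H^1_0(\Omega;\mathbb R^l), \tag{1.1}$$

where $\Omega\subset\mathbb R^d$ is bounded and open, $d\ge2$, and $\varphi_0$ is $\mathcal C^2$-smooth but not necessarily convex. The feasible set $\mathcal K$ has one of two forms. The first restricts the values of $u$:

$$\mathcal K_0:=\big\{u\in H\ \big|\ u(x)+\psi(x)\in K\ \text{ for quasi-every }x\in E\big\}. \tag{1.2}$$

Here $K\subset\mathbb R^l$ is closed and convex with nonempty interior, $E$ is relatively closed in $\Omega$, and $\psi\in H^1(\Omega;\mathbb R^l)$. The second restricts the gradient:

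$$\mathcal K_1:=\big\{u\in H^1_0(\Omega)\ \big|\ \nabla u(x)\in K\ \text{ for almost every }x\in\Omega\big\}. \tag{1.3}$$

Here $l=1$, $\Omega$ is a Lipschitz domain, and $K\subset\mathbb R^d$ is compact and convex with $0\in\operatorname{int}K$. Model (1.2) contains thick and thin vector obstacle problems. Model (1.3) with the unit ball is the constraint of elastoplastic torsion, which says that $(1,\nabla u)$ belongs to a Lorentz cone.

Full stability was defined by Levy, Poliquin, and Rockafellar [17] as an extension of tilt stability [24]. Our starting point is the work of Mordukhovich, Outrata, and Sarabi [22]. They proved that, at a nondegenerate point of a finite-dimensional second-order cone program, full stability is equivalent to the strong second-order sufficient condition (SSOSC) of Bonnans and Ramírez [3]. That condition adds to the Hessian a term recording the curvature of the Lorentz cone. They observed that earlier constructive results relied on polyhedral structure, and they asked what happens without nondegeneracy. In finite dimensions their theorem has been extended to reducible cones [21] and composite problems [13], and degenerate tilt stability has been studied in [2, 12, 23].

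Less is known in function spaces. Mordukhovich and Nghia [19] (see also [20]) gave general characterizations in Hilbert spaces that involve all points near the solution. Their pointbased results for convex constraint sets require a Legendre Hessian and *polyhedricity* in the sense of Mignot and Haraux [14, 18], which rules out curvature. Wachsmuth [28] described normals to sets of type (1.2) and proved polyhedricity for affine constraints with linearly independent active gradients. Curvature at one fixed point, which governs quadratic growth, was analyzed by Christof and Wachsmuth [7]. We know of no earlier pointbased characterization of full or tilt stability for (1.2) with a general $K$, or for (1.3).

One might expect to obtain such a characterization by integrating the finite-dimensional curvature term against the multiplier. This is false in both models, because a tilt that is small in $H^{-1}$ can rearrange the multiplier completely on small scales. We determine what takes its place.

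* For (1.2), the multiplier can be split into finely mixed pieces pointing in different normal directions. The correct integrand is the *convex envelope in the multiplier* of the finite-dimensional curvature. Theorem 4.5 gives the resulting necessary and sufficient condition with no assumptions beyond those listed above. The Legendre property is part of the conclusion. In particular, the theorem covers every $K$ described by affine second-order cone constraints with a Slater point, however degenerate.
* For (1.3), a square integrable multiplier can be compressed into thin layers parallel to itself, and *no curvature survives*. Theorem 5.4 proves the resulting necessary condition for all $d\ge2$. It also proves sufficiency when $d=2$ and all multipliers are square integrable. In Example 5.6 the Lagrangian is strongly convex, and yet the minimizer is not tilt stable.

Section 2 reduces full stability to three approximation properties and collects the required facts on Sobolev spaces. Section 3 contains the finite-dimensional calculations. Sections 4 and 5 treat (1.2) and (1.3), respectively, and section 6 lists the questions left open.

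We write $|\cdot|$ for Euclidean norms and Lebesgue measure, $\|h\|:=\|\nabla h\|_{L^2}$ for the norm of $H$, and $\|\cdot\|$ also for the norm of $H^*=H^{-1}$. The symbols $\langle\cdot,\cdot\rangle$, $\rightharpoonup$, $\mathbb B_\gamma(u)$, and $N_C$ denote pairings, weak convergence, closed balls, and the normal cone of convex analysis. Sobolev functions are identified with their quasi-continuous Borel representatives, and "quasi-every" means outside a set of zero $H^1$-capacity.

## 2. Tools of variational analysis and potential theory.

Let $w$ range over a Banach space. We embed (1.1) into the family $\mathcal P(w,v)$ given by

$$\text{minimize }\ \varphi_0(u,w)-\langle v,u\rangle\ \text{ subject to }\ u+\Psi(w)\in\mathcal K, \tag{2.1}$$

where $v\in H^*$, the mappings $\varphi_0$ and $\Psi$ are $\mathcal C^2$-smooth near the reference points, and $\Psi(\bar w)=0$. Fix $\bar u\in\mathcal K$ and $\bar v\in H^*$ satisfying the first-order necessary condition

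$$\bar\xi:=\bar v-\nabla_u\varphi_0(\bar u,\bar w)\in N_{\mathcal K}(\bar u).$$

We call $\bar\xi$ the *reaction* and put $B(h):=\nabla^2_{uu}\varphi_0(\bar u,\bar w)(h,h)$. Let $m_\gamma(w,v)$ and $M_\gamma(w,v)$ be the optimal value and the solution set of (2.1) with the added constraint $u\in\mathbb B_\gamma(\bar u)$.

**Definition 2.1** (full stability [17]). *The point $\bar u$ is a fully stable locally optimal solution to $\mathcal P(\bar w,\bar v)$ if, for some $\gamma>0$, the mapping $M_\gamma$ is single valued near $(\bar w,\bar v)$, $M_\gamma(\bar w,\bar v)=\bar u$, and both $M_\gamma$ and $m_\gamma$ are Lipschitz continuous there.*

Tilt stability is the same property with $w=\bar w$ fixed. We denote by $\operatorname{tilt}(\bar u)$ the Lipschitz modulus of $M_\gamma(\bar w,\cdot)$ at $\bar v$.

A *test sequence* is a sequence $(u_k,\xi_k,t_k,h_k)$ such that $\{h_k\}$ is bounded and

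$$\xi_k\in N_{\mathcal K}(u_k),\qquad \|u_k-\bar u\|+\|\xi_k-\bar\xi\|\to0,\qquad 0<t_k\to0,\qquad u_k+t_kh_k\in\mathcal K .$$

Its *costs* are the numbers $c_k:=-2\langle\xi_k,h_k\rangle/t_k\ge0$. Define

$$\alpha_*:=\inf\Big\{\liminf_{k\to\infty}\big[B(h_k)+c_k\big]\ \Big|\ \text{test sequences with }\|h_k\|=1\Big\}. \tag{2.2}$$

The next result is a form of the known equivalence between stability and uniform quadratic growth [4, 9, 19]. We include a proof of the version needed here.

**Proposition 2.2** (full stability via test sequences). *Let $\mathcal K$ be a closed convex subset of a Hilbert space. Then full stability of $\bar u$, tilt stability of $\bar u$, and the inequality $\alpha_*>0$ are equivalent. In that case $\operatorname{tilt}(\bar u)=1/\alpha_*$.*

*Proof.* Identify $H^*$ with $H$. Suppose that $0<\varepsilon<\alpha<\alpha_*$. By (2.2),

$$B(u'-u)+2\langle\xi,u-u'\rangle\ge\alpha\|u'-u\|^2 \tag{2.3}$$

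whenever $\xi\in N_{\mathcal K}(u)$, $u'\in\mathcal K$, and $(u,u',\xi)$ is close to $(\bar u,\bar u,\bar\xi)$. Put $\varphi(u,w):=\varphi_0(u-\Psi(w),w)$, and call $u$ stationary for $(w,v)$ if $v-\nabla_u\varphi(u,w)\in N_{\mathcal K}(u)$.

Choose $\gamma$ and a neighborhood of $(\bar w,\bar v)$ so small that (2.3) applies to stationary points in $\mathbb B_{2\gamma}(\bar u)$ and $\nabla^2_{uu}\varphi$ differs from $B$ by at most $\varepsilon$ there. If $u_i\in\mathbb B_{2\gamma}(\bar u)$ is stationary for $(w_i,v_i)$, $i=1,2$, adding two copies of (2.3) gives

$$(\alpha-\varepsilon)\|u_1-u_2\|\le\|v_1-v_2\|+L\|w_1-w_2\|, \tag{2.4}$$

where $L$ is a Lipschitz constant of $\nabla_u\varphi$.

With $(u,\xi)=(\bar u,\bar\xi)$, inequality (2.3) gives quadratic growth of $\varphi(\cdot,\bar w)-\langle\bar v,\cdot\rangle$ on $\mathcal K\cap\mathbb B_{2\gamma}(\bar u)$. Hence, for $(w,v)$ near $(\bar w,\bar v)$, every minimizing sequence of $\varphi(\cdot,w)-\langle v,\cdot\rangle$ on this set eventually lies in $\mathbb B_{\gamma/2}(\bar u)$. Ekeland's principle provides one whose terms are stationary for $(w,v_n)$ with $v_n\to v$. It is a Cauchy sequence by (2.4), so a minimizer $u(w,v)$ exists. Again by (2.4), this minimizer is unique and Lipschitz in $(w,v)$. When $\|\Psi(w)\|\le\gamma/2$, we have $M_\gamma(w,v)=u(w,v)-\Psi(w)$. Thus $\bar u$ is fully stable, and (2.4) yields $\operatorname{tilt}(\bar u)\le1/\alpha_*$.

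Conversely, let $M:=M_\gamma(\bar w,\cdot)$ be single valued and $L$-Lipschitz near $\bar v$, with $M(\bar v)=\bar u$. After decreasing $\gamma$, there is $\rho>0$ with $\|\nabla^2_{uu}\varphi_0(\cdot,\bar w)\|<\rho$ on $\mathbb B_\gamma(\bar u)$. Let $f$ equal $\varphi_0(\cdot,\bar w)$ on $\mathcal K\cap\mathbb B_\gamma(\bar u)$ and $\infty$ elsewhere. Near $\bar v$ the mapping $M$ is a continuous selection of the subdifferential of the conjugate $f^*$, so $\nabla f^*=M$. Combine

$$f^*(v')\le f^*(v)+\langle v'-v,M(v)\rangle+\tfrac L2\|v'-v\|^2$$

with Fenchel's inequality at $v'=v+(u'-M(v))/L$. For $(u',v)$ near $(\bar u,\bar v)$ this gives

$$f(u')\ge f(M(v))+\langle v,u'-M(v)\rangle+\tfrac1{2L}\|u'-M(v)\|^2. \tag{2.5}$$

Take $\xi\in N_{\mathcal K}(u)$ with $(u,\xi)$ near $(\bar u,\bar\xi)$, and put $v:=\xi+\nabla_u\varphi_0(u,\bar w)$. We claim that $u=M(v)$. The proximal mapping of $\rho f^*$ is nonexpansive, so some $v'$ near $\bar v$ satisfies $v'+\rho M(v')=v+\rho u$. The point $M(v')$ minimizes $f-\langle v',\cdot\rangle+\frac\rho2\|\cdot-M(v')\|^2$. Up to a constant this is the strictly convex function $f-\langle v,\cdot\rangle+\frac\rho2\|\cdot-u\|^2$, for which $u$ is stationary. Hence $M(v')=u$ and $v'=v$, as claimed. Now (2.5) and Taylor's formula give $\alpha_*\ge1/L$. ∎

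To compute $\alpha_*$, we look for a function $\Sigma\colon H\to[0,\infty]$, positively homogeneous of degree two, for which the following properties hold.

**(L)** *Lower estimate.* Every test sequence with $h_k\rightharpoonup h$ satisfies $\liminf c_k\ge\Sigma(h)$.

**(R)** *Recovery.* If $\Sigma(h)<\infty$, some test sequence satisfies $\|h_k-h\|\to0$ and $\limsup c_k\le\Sigma(h)$.

**(T)** *Thin contact.* For every finite Borel measure $\pi$ on $\overline\Omega$ and every $\varepsilon>0$ there is a compact set $C\subset\Omega$ with $\pi(C)<\varepsilon$ and the following property. For each $h\in C_c^\infty(\Omega\setminus C;\mathbb R^l)$ there is $(u,\xi)\in\operatorname{gph}N_{\mathcal K}$ within $\varepsilon$ of $(\bar u,\bar\xi)$ such that $\langle\xi,h\rangle=0$ and $u+th\in\mathcal K$ for all small $t>0$.

Put

$$\alpha_\Sigma:=\inf_{\|h\|=1}\big[B(h)+\Sigma(h)\big],\qquad \alpha_\infty:=\inf\big\{\liminf B(h_k)\ \big|\ \|h_k\|=1,\ h_k\rightharpoonup0\big\}.$$

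The inequality $\alpha_\infty>0$ says exactly that $B$ is a *Legendre form* [4]. It holds, for example, when $B$ is a coercive form plus a compact one.

**Lemma 2.3** (reduction to approximation properties).

(i) *Under* (L) *we have $\alpha_*\ge\min\{\alpha_\Sigma,\alpha_\infty\}$. Moreover, $\alpha_*>0$ if $B$ is a Legendre form and $B(h)+\Sigma(h)>0$ for all $h\ne0$.*

(ii) *Under* (R) *and* (T) *we have $\alpha_*\le\min\{\alpha_\Sigma,\alpha_\infty\}$.*

*Proof.* For (i) we may assume $\alpha_*<\infty$. By a diagonal argument, take a test sequence attaining (2.2) with $h_k\rightharpoonup h$. We have $B(h_k)=B(h)+B(h_k-h)+o(1)$ and $\|h_k-h\|^2\to1-\|h\|^2$. Therefore

$$\alpha_*\ge B(h)+\Sigma(h)+\alpha_\infty\big(1-\|h\|^2\big),$$

which gives both assertions.

For (ii), note that replacing $(t_k,h_k)$ by $(t_k\|h_k\|,h_k/\|h_k\|)$ divides $B(h_k)+c_k$ by $\|h_k\|^2$. Thus (R) gives $\alpha_*\le\alpha_\Sigma$.

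Next let $h_k\rightharpoonup0$ with $\|h_k\|=1$ and $B(h_k)\to\alpha$. We may assume that $h_k\in C_c^\infty$ and that $|\nabla h_k|^2dx$ converges weakly* to a measure $\pi$ on $\overline\Omega$. Take $C$ from (T) and a smooth cutoff $0\le\chi\le1$ that equals $1$ near $C$ and has $\pi(\operatorname{supp}\chi)<\varepsilon$. By Rellich's theorem, $\|\chi h_k\|^2<\varepsilon$ for large $k$. Apply (T) to $(1-\chi)h_k$ with $k$ large, and let $\varepsilon\downarrow0$. This produces a test sequence with zero costs which shows that $\alpha_*\le\alpha$. ∎

We also use the following standard facts.

**(S1)** If $G\in C^1_c(\Omega\times\mathbb R^m)$ and $y_k\rightharpoonup y$ in $H^1(\Omega;\mathbb R^m)$, then $G(\cdot,y_k)\rightharpoonup G(\cdot,y)$ in $H^1_0(\Omega)$.

**(S2)** A Radon measure $\xi\in H^{-1}$ charges no set of zero capacity, and $\langle\xi,v\rangle=\int v\,d\xi$ for bounded $v\in H$ with compact support [5].

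**(S3)** Let $\Gamma>0$ be the fundamental solution of $1-\Delta$ on $\mathbb R^d$. A positive measure $m$ with compact support in $\Omega$ belongs to $H^{-1}$ if and only if its *energy* $\iint\Gamma(x-x')\,dm\,dm$ is finite. In that case $\langle m,v\rangle=\int v\,dm$ for all $v\in H^1_0(\Omega)$. The energy is the squared norm in $H^{-1}(\mathbb R^d)$, and this norm dominates that of $H^{-1}(\Omega)$ up to a constant. A positive Radon measure that charges no set of zero capacity is carried by an increasing union of compact sets, on each of which it has finite energy [11, Theorem 2.2.4].

**(S4)** Every $v\in H$ is the strong limit of bounded, compactly supported functions $g_nv\in H$ with $0\le g_n\le1$. Indeed, take $0\le\phi_n\in C_c^\infty(\Omega)$ converging to $|v|$ in $H^1_0$, and project $v(x)$ onto the ball of radius $\phi_n(x)$. The projection is Lipschitz in $(v,\phi_n)$, so the resulting functions converge weakly to $v$. Mazur's lemma completes the argument.

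**(S5)** *Reshetnyak's theorem* [1, Theorem 2.38]. Let vector measures $\nu_k$ converge locally weakly* to $\nu$ on an open set $O$. Let $f\colon O\times\mathbb R^l\to[0,\infty]$ be lower semicontinuous, and sublinear in its second argument. Then

$$\int f\Big(y,\frac{d\nu}{d|\nu|}\Big)\,d|\nu|\le\liminf_{k\to\infty}\int f\Big(y,\frac{d\nu_k}{d|\nu_k|}\Big)\,d|\nu_k| .$$

## 3. Basic calculations for convex sets in finite dimensions.

Let $K\subset\mathbb R^l$ be closed and convex, and fix a ball $\mathbb B_r(e)\subset K$. Then

$$r|\lambda|\le\langle\lambda,z-e\rangle\quad\text{for all }\lambda\in N_K(z). \tag{3.1}$$

Define the *curvature* of $K$ by

$$\kappa(z,\lambda,h):=\liminf\ \frac{-2\langle\lambda',h'\rangle}{t}, \tag{3.2}$$

where the lower limit is taken as $t\downarrow0$ and $(z',\lambda',h')\to(z,\lambda,h)$, subject to $\lambda'\in N_K(z')$ and $z'+th'\in K$. In particular, $\kappa=\infty$ unless $\lambda\in N_K(z)$. By Proposition 2.2, this is exactly the term that must be added to the Hessian to characterize full stability over $K$ in $\mathbb R^l$. The *convexified curvature* is

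$$\Upsilon(z,\lambda,h):=\inf\Big\{\sum_{i=1}^N\kappa(z,\lambda_i,h)\ \Big|\ N\in\mathbb N,\ \sum_{i=1}^N\lambda_i=\lambda\Big\}. \tag{3.3}$$

**Lemma 3.1** (properties of the convexified curvature). *The function $\Upsilon$ is nonnegative and lower semicontinuous. For $z\in K$ it is sublinear in $\lambda$ and positively homogeneous of degree two in $h$, and $\Upsilon(z,\lambda,0)=0$ if $\lambda\in N_K(z)$. When finite, the infimum in* (3.3) *is attained with $N=l+1$ and $r\sum_i|\lambda_i|\le\langle\lambda,z-e\rangle$.*

*Proof.* By definition, $\kappa$ is nonnegative and lower semicontinuous, and $\kappa(z,a\lambda,bh)=ab^2\kappa(z,\lambda,h)$ for $a,b>0$. Also $\kappa(z,\lambda,0)=0$ for $\lambda\in N_K(z)$. Approaching $z$ from the interior gives $\kappa(z,0,h)=0$. Carathéodory's theorem for cones, applied to the vectors $(\lambda_i,\kappa(z,\lambda_i,h))\in\mathbb R^{l+1}$, shows that $N=l+1$ suffices. Summing (3.1) gives the stated bound. Attainment and lower semicontinuity follow by compactness, and the remaining assertions are immediate. ∎

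In a function space, one step size $t$ has to serve at all points of $\Omega$. We therefore need to realize (3.2) along arcs defined for all small $t$. The next lemma does this by an idea close to that behind Rockafellar's quadratic bundles [25].

**Lemma 3.2** (realizing the curvature along arcs). *Let $\kappa(\bar z,\bar\lambda,\bar h)<c$ and $\varepsilon>0$. Then there are $z,\lambda,h$ within $\varepsilon$ of $\bar z,\bar\lambda,\bar h$, respectively, with $\lambda\in N_K(z)$, and an arc $z(t)\in K$ with $z(0)=z$, such that*

$$\lim_{t\downarrow0}\frac{z(t)-z}{t}=h,\qquad\lim_{t\downarrow0}\frac{2\langle\lambda,z-z(t)\rangle}{t^2}<c .$$

*Proof.* For $\bar h=0$ use a constant arc. Let $\bar h\neq0$ and suppose that the conclusion fails. Pick $c'$ with $\kappa(\bar z,\bar\lambda,\bar h)<c'<c$, then $M>c'/\varepsilon^2$, and then $\tau\in(0,1/M)$. With $y^\perp$ denoting the component of $y$ orthogonal to $\bar h$, define

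$$Q(y)=\langle Ay,y\rangle:=c'\frac{\langle y,\bar h\rangle^2}{|\bar h|^4}-M|y^\perp|^2,\qquad Q_\tau(a):=\min_y\Big\{Q(y)+\frac{|a-y|^2}\tau\Big\},$$

where $A$ is symmetric. Let $\Pi$ be the projection onto $K$, and put $\phi(p):=\operatorname{dist}^2(p,K)/(2\tau)$.

Take a point $p$ near $\bar p:=\bar z+\tau\bar\lambda$ at which $\Pi$ has a derivative $P$. Put $z:=\Pi(p)$, $\lambda:=\nabla\phi(p)=(p-z)/\tau$, and $z(t):=\Pi(p+ta)$. Expanding $\phi(p+ta)=|\tau\lambda+ta+z-z(t)|^2/(2\tau)$ to second order shows that

$$\nabla^2\phi(p)(a,a)=q(a)+\frac{|a-Pa|^2}\tau,\qquad\text{where}\quad q(a):=\lim_{t\downarrow0}\frac{2\langle\lambda,z-z(t)\rangle}{t^2}.$$

In particular, this limit exists and is a nonnegative quadratic form in $a$.

We claim that $q(a)\ge Q(Pa)$. This is clear if $Q(Pa)\le0$. Otherwise $Pa=s(\bar h+y')$ with $s\ne0$, $y'\perp\bar h$, and $|y'|<\varepsilon$. The arc associated with $a/s$ has velocity $\bar h+y'$, so our supposition gives $q(a)\ge s^2c\ge Q(Pa)$.

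It follows that $\nabla^2\phi\ge Q_\tau$ almost everywhere near $\bar p$. Since $\nabla\phi$ is Lipschitz, $\phi-\frac12Q_\tau$ is convex near $\bar p$.

Now let $\lambda\in N_K(z)$ with $(z,\lambda)$ near $(\bar z,\bar\lambda)$, and let $z+y\in K$ with $y$ small. Put $p:=z+\tau\lambda$ and $a:=y+\tau Ay$, so that $y$ attains the minimum defining $Q_\tau(a)$. Then

$$\phi(p)+\langle\lambda,a\rangle+\tfrac12Q_\tau(a)\le\phi(p+a)\le\frac{|\tau\lambda+a-y|^2}{2\tau}.$$

This simplifies to $Q(y)\le-2\langle\lambda,y\rangle$. Hence $\kappa(\bar z,\bar\lambda,\bar h)\ge Q(\bar h)=c'$, a contradiction. ∎

We next compute $\Upsilon$ for the standard constraint sets. Parts (i) and (ii) recover the finite-dimensional terms of [22, Lemmas 4.6 and 4.7] and [27].

**Proposition 3.3** (calculating the convexified curvature). *Let $0\ne\lambda\in N_K(z)$.*

(i) *For the Lorentz cone $K=\mathcal Q:=\{(z_0,z_r)\mid z_0\ge|z_r|\}$,*

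$$\Upsilon(z,\lambda,h)=\kappa(z,\lambda,h)=\begin{cases}\dfrac{|\lambda_0|}{z_0}\big(|h_r|^2-h_0^2\big)&\text{if }z\ne0,\ \langle\lambda,h\rangle=0,\\[1mm] 0&\text{if }z=0,\ \langle\lambda,h\rangle=0,\ h\in\mathcal Q\cup(-\mathcal Q),\\ \infty&\text{otherwise.}\end{cases}$$

(ii) *For the positive semidefinite cone, write $(z,\lambda,h)=(Z,-Y,D)$. Then $\Upsilon=\kappa=2\operatorname{tr}(YDZ^\dagger D)$ if $\operatorname{rge}(DY)\subset\operatorname{rge}Z$, and $\Upsilon=\kappa=\infty$ otherwise.*

(iii) *For a product of sets satisfying $\Upsilon=\kappa$, both functions equal the sum of the curvatures of the factors.*

(iv) *Let $K$ be a polyhedron, and let $a_i$ be the outer normals of the facets containing $z$. Then $\Upsilon(z,\lambda,h)=0$ if $\lambda$ is a nonnegative combination of those $a_i$ with $\langle a_i,h\rangle=0$, and $\Upsilon(z,\lambda,h)=\infty$ otherwise.*

*Proof.* When $\kappa(z,\lambda,h)<\infty$, let $(z_k,\lambda_k,t_k,h_k)$ attain the lower limit in (3.2). Necessarily $\langle\lambda,h\rangle=0$.

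(i) If $z_k\ne0$, then $\lambda_k=\omega_k(-z_{k,0},z_{k,r})$ with $\omega_k=|\lambda_{k,0}|/z_{k,0}$. Squaring the constraint on $z_k+t_kh_k$ gives

$$-2\langle\lambda_k,h_k\rangle/t_k\ge\omega_k\big(|h_{k,r}|^2-h_{k,0}^2\big), \tag{3.4}$$

with equality if $z_k+t_kh_k\in\operatorname{bd}\mathcal Q$.

*Case 1: $z\ne0$.* Every $h\perp\lambda$ is the velocity of an arc in $\operatorname{bd}\mathcal Q$, so (3.4) gives the formula for $\kappa$.

*Case 2: $z=0$.* If $z_k=0$ infinitely often, then $h\in\mathcal Q$. Otherwise $\omega_k\to\infty$, and (3.4) gives $|h_r|\le|h_0|$. Conversely, if $\pm h\in\mathcal Q$ and $h\perp\lambda$, moving from $z_k=\pm h/k$ in the direction $h$ has zero cost.

In both cases the resulting function is sublinear in $\lambda$, so $\Upsilon=\kappa$.

(ii) Suppose that $YZ=0$ and $Z+tD\succeq0$. For any square matrix $S$, expanding $\langle Y,(I-tS)(Z+tD)(I-tS)^T\rangle\ge0$ gives

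$$2\langle Y,D\rangle/t\ge4\operatorname{tr}(YSD)-2\operatorname{tr}\big(YS(Z+tD)S^T\big).$$

The right-hand side is continuous, and it is linear in $Y$. Hence $\Upsilon\ge\sup_S[4\operatorname{tr}(YSD)-2\operatorname{tr}(YSZS^T)]$, and this supremum is the asserted value.

Conversely, let $\operatorname{rge}(DY)\subset\operatorname{rge}Z$. Let $P$ and $P_0$ be the orthogonal projectors onto $\operatorname{rge}Y$ and $\ker Y\cap\ker Z$. A Schur complement shows that

$$Z+\varepsilon P_0+tD+t^2\big(PDZ^\dagger DP+\varepsilon P\big)\succeq0\quad\text{for small }t>0 .$$

Letting $t\downarrow0$ and then $\varepsilon\downarrow0$ gives $\kappa\le2\operatorname{tr}(YDZ^\dagger D)$.

(iii) The curvature of a product is at least the sum of the curvatures by (3.2), and at most that sum by Lemma 3.2. The sum is sublinear in $\lambda$.

(iv) If $\langle a_i,h\rangle=0$, approaching $z$ through the relative interior of the $i$th facet gives $\kappa(z,a_i,h)=0$. Conversely, let $\kappa(z,\lambda,h)<\infty$. Write $\lambda_k=\sum_iy_{ki}a_i$ with $y_{ki}\ge0$, using only facets that contain $z_k$. The coefficients are bounded by (3.1). The numbers $-y_{ki}\langle a_i,h_k\rangle$ are nonnegative, and their sum tends to zero. A limit of the coefficients therefore gives the required representation of $\lambda$. Sums of vectors with such a representation again have one. ∎

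## 4. Characterization of full stability for constraints on values.

In this section $\mathcal K=\mathcal K_0$, and we write $\tilde u:=u+\psi$. We begin with the structure of normals; compare [28] for part (i).

**Lemma 4.1** (normals as measures). *Let $\xi\in N_{\mathcal K}(u)$.*

(i) *The functional $\xi$ is a Radon measure on $\Omega$ supported in $E$. Writing $\xi=\lambda\mu$ with $\mu=|\xi|$, we have $\lambda(x)\in N_K(\tilde u(x))$ for $\mu$-almost every $x$.*

(ii) *Fix finitely many Borel functions that are finite $\mu$-almost everywhere. Then $\xi$ is a strong limit in $H^*$ of measures $\lambda m$ with $0\le m\le\mu$, where $m$ has finite energy and is carried by a compact set $C\subset E$. The set $C$ can be chosen so that the given functions are continuous on $C$ and $\lambda\in N_K(\tilde u)$ everywhere on $C$.*

*Proof.* Let $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$. Let $\phi$ be a smooth field with $|\phi|\le1$ supported in $\{\chi=1\}$. Then $u+\chi(e+r\phi-\tilde u)\in\mathcal K$, so $r\langle\xi,\phi\rangle\le\langle\xi,\chi(\tilde u-e)\rangle$. Thus $\xi$ is a Radon measure. It vanishes off $E$, where variations are unrestricted.

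For $z\in K$ and $G\in C^1_c(\Omega\times\mathbb R^l)$ with $0\le G\le1$, the function $u+G(\cdot,\tilde u)(z-\tilde u)$ is feasible. By (S2), $\int G(x,\tilde u)\langle\lambda,z-\tilde u\rangle\,d\mu\le0$. Varying $G$, and letting $z$ run through a countable dense subset of $K$, proves (i).

By (S3) and Lusin's theorem, $\mu$ is carried by increasing compact sets $C_n$ that have the properties in (ii) and on which $\mu$ has finite energy. The measures $g\xi$, with $0\le g\le1$ vanishing outside some $C_n$, form a convex subset of $H^*$. Its support function at $v\in H$ is $\int\langle\lambda,v\rangle^+d\mu$. By (S4) and (S2),

$$\langle\xi,v\rangle=\lim_{n\to\infty}\int g_n\langle\lambda,v\rangle\,d\mu\le\int\langle\lambda,v\rangle^+d\mu .$$

The separation theorem now gives (ii). ∎

Write $\bar\xi=\bar\lambda\mu$ with $\mu=|\bar\xi|$, put $\bar z:=\bar u+\psi$, and define

$$\Sigma(h):=\int_E\Upsilon\big(\bar z(x),\bar\lambda(x),h(x)\big)\,d\mu(x),\qquad h\in H. \tag{4.1}$$

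**Lemma 4.2** (lower estimate). *The function* (4.1) *satisfies* (L).

*Proof.* Take a test sequence with $h_k\rightharpoonup h$, and write $\xi_k=\lambda_k\mu_k$ as in Lemma 4.1. Let $O:=\mathbb R\times\Omega\times\mathbb R^l\times\mathbb R^l$. Let $\nu_k$ be the image of $\xi_k$ under $y_k(x):=(t_k,x,\tilde u_k(x),h_k(x))$, and let $\nu$ be the image of $\bar\xi$ under $y(x):=(0,x,\bar z(x),h(x))$. These maps are injective, so they preserve the polar decompositions of the measures.

For $G\in C^1_c(O;\mathbb R^l)$, facts (S1), (S2) and the strong convergence of $\xi_k$ give

$$\int G\,d\nu_k=\langle\xi_k,G(y_k)\rangle\to\langle\bar\xi,G(y)\rangle=\int G\,d\nu .$$

Take $G=G_0\cdot(z-e)$ with a scalar $G_0\ge0$. By (3.1), the measures $|\nu_k|$ are locally bounded. Hence $\nu_k\to\nu$ locally weakly*.

Define $f(t,x,z,h;0):=0$, and for $\lambda\ne0$ put

$$f(t,x,z,h;\lambda):=\begin{cases}-2\langle\lambda,h\rangle/t&\text{if }t>0,\ \lambda\in N_K(z),\ z+th\in K,\\ \Upsilon(z,\lambda,h)&\text{if }t=0,\\ \infty&\text{otherwise.}\end{cases}$$

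This function is nonnegative and sublinear in $\lambda$. It is lower semicontinuous by (3.2), Lemma 3.1, and the inequality $\Upsilon\le\kappa$. By (S5),

$$\Sigma(h)\le\liminf_{k\to\infty}\frac2{t_k}\int\langle\lambda_k,-h_k\rangle\,d\mu_k .$$

Finally, let $G_0\in C^1_c(O)$ with $0\le G_0\le1$. Since $u_k+t_k(1-G_0(y_k))h_k\in\mathcal K$, we have

$$\int G_0(y_k)\langle\lambda_k,-h_k\rangle\,d\mu_k\le\langle\xi_k,-h_k\rangle .$$

The integrand is nonnegative, so letting $G_0\uparrow1$ completes the proof. ∎

For the reverse estimate we concentrate the multiplier on many small, separated pieces. This is in the spirit of the homogenization of Cioranescu and Murat [8], which Harder and Wachsmuth [15] applied to limiting normals in Sobolev spaces. Here the pieces are selected at random in the space of *values* of $(x,\bar z,h)$. That choice avoids any regularity assumption on these functions or on $\mu$.

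**Lemma 4.3** (thinning a measure). *Let $m$ be a positive measure of finite energy on a compact set $C\subset\Omega$. Let $y\colon C\to\mathbb R^D$ be continuous, with first $d$ components equal to $x$. Fix a finite Borel measure $\pi$ on $\mathbb R^D$, an integer $N$, and $L,\varepsilon>0$. For $\ell>0$, partition $\mathbb R^D$ into a grid of half-open cubes $R_j$ of side $\ell$. Let $2R_j$ be the open concentric cube of side $2\ell$, and let $m_j$ be the restriction of $m$ to $y^{-1}(R_j)$.*

*Then there are $a,\ell_0>0$ with the following property. For $\ell<\ell_0$ and any vectors $b_{j1},\dots,b_{jN}$ of length at most $L$, there are a finite set $J$ of indices with $m_j\ne0$ and labels $i(j)\in\{1,\dots,N\}$ such that the cubes $2R_j$, $j\in J$, are disjoint and*

$$\pi\Big(\bigcup_{j\in J}2R_j\Big)<\varepsilon,\qquad\Big\|a\sum_{j\in J}b_{j\,i(j)}m_j-\sum_j\sum_{i=1}^Nb_{ji}m_j\Big\|_{H^{-1}}<\varepsilon. \tag{4.2}$$

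*Proof.* Choose $\theta\in(0,1)$ with $2^{D+1}\theta\,\pi(\mathbb R^D)<\varepsilon$. Independently for each cube, assign the label $i$ with probability $\theta/N$ for $i=1,\dots,N$, and no label with probability $1-\theta$. Let $J$ consist of the labeled cubes with $m_j\neq0$ that touch no other labeled cube. Their doubles are disjoint.

Every point lies in at most $2^D$ doubled cubes. By Markov's inequality, the first estimate in (4.2) holds with probability greater than $1/2$.

A cube with $m_j\ne0$ is selected with a given label with probability $1/a:=(\theta/N)(1-\theta)^{3^D-1}$. The measure in the second estimate therefore equals $\sum_jY_jm_j$, where the random vectors $Y_j$ have mean zero and length at most $(a+N)L$. Moreover, $Y_j$ and $Y_{j'}$ are independent unless the grid indices differ by at most two in every coordinate. Its expected squared norm in $H^{-1}(\mathbb R^d)$ is thus at most

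$$(a+N)^2L^2\iint_{|x-x'|\le3\ell\sqrt d}\Gamma(x-x')\,dm\,dm .$$

Since $d\ge2$, we have $\Gamma(0)=\infty$, so the diagonal is $m\otimes m$-null. The integral tends to zero as $\ell\downarrow0$. For small $\ell$ both estimates hold with positive probability. ∎

**Lemma 4.4** (recovery and thin contact). *Properties* (R) *and* (T) *hold for $\mathcal K_0$ and the function* (4.1).

*Proof.* Let $\Sigma(h)<\infty$. Multiplying $h$ by a function with values in $[0,1]$ does not increase $\Sigma$. By (S4) and a diagonal argument, we may assume that $h$ is bounded and compactly supported.

Put $\upsilon(x):=\Upsilon(\bar z(x),\bar\lambda(x),h(x))$. Take $m$ and $C$ from Lemma 4.1(ii), with $\bar z,\bar\lambda,h,\upsilon$ continuous on $C$. We have $\int\upsilon\,dm\le\Sigma(h)$, and $\bar\lambda m$ is as close to $\bar\xi$ as we wish. It thus suffices to approximate $(\bar u,\bar\lambda m,h)$ with a limiting cost at most $\int\upsilon\,dm$. Fix $\varepsilon>0$. The constants below do not depend on $\varepsilon$ or $\ell$.

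*Step 1: the multiplier.* Let $y:=(x,\bar z,h)$, and let $\pi$ be the image of $|\nabla y|^2dx$ under $y$. For each cube with $m_j\ne0$ pick $x_j\in C\cap y^{-1}(R_j)$. By Lemma 3.1 there are decompositions

$$\bar\lambda(x_j)=\sum_{i=1}^{l+1}\lambda_{ji},\qquad\upsilon(x_j)=\sum_{i=1}^{l+1}c_{ji},\qquad c_{ji}:=\kappa\big(\bar z(x_j),\lambda_{ji},h(x_j)\big).$$

The vectors $b_{ji}:=(\lambda_{ji},c_{ji})$ are bounded independently of $\ell$. By uniform continuity on $C$, the measures $\sum_{j,i}b_{ji}m_j$ converge to $(\bar\lambda,\upsilon)m$ in $H^{-1}$ as $\ell\downarrow0$.

Apply Lemma 4.3 with $\ell$ small, and test the last component against a fixed cutoff equal to $1$ on $C$. This gives

$$\Big\|a\sum_{j\in J}\lambda_{j\,i(j)}m_j-\bar\lambda m\Big\|=O(\varepsilon),\qquad a\sum_{j\in J}c_{j\,i(j)}\,m_j(C)\le\int\upsilon\,dm+O(\varepsilon).$$

For each $j\in J$ apply Lemma 3.2 at $(\bar z(x_j),\lambda_{j\,i(j)},h(x_j))$. We obtain $\lambda_j\in N_K(z_j)$ and an arc $z_j(t)\in K$ starting at $z_j$ with velocity $h_j$. Since $J$ is finite, we may require that $|z_j-\bar z(x_j)|\le\ell$, $|h_j-h(x_j)|\le\ell$, and

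$$\|\xi'-\bar\lambda m\|=O(\varepsilon),\qquad\lim_{t\downarrow0}\ a\sum_{j\in J}m_j(C)\frac{2\langle\lambda_j,z_j-z_j(t)\rangle}{t^2}\le\int\upsilon\,dm+O(\varepsilon), \tag{4.3}$$

where $\xi':=a\sum_{j\in J}\lambda_jm_j$.

*Step 2: the feasible arc.* For small $\ell$, the $x$-projections of the selected cubes $2R_j$ lie in a compact subset of $\Omega$. Choose $\beta_j\in C^1_c(2R_j)$ with $0\le\beta_j\le1$, $\beta_j=1$ on $R_j$, and $|\nabla\beta_j|=O(1/\ell)$. Put $\chi_j:=\beta_j(y)$ and $\chi:=\sum_{j\in J}\chi_j\le1$. Take $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\operatorname{supp}h$. For $\delta\in(0,1)$ and $t\ge0$ define $u_t$ by

$$\tilde u_t:=\sum_{j\in J}\chi_jz_j(t)+(1-\chi)\big(\bar z+\delta\zeta(e-\bar z)+th\big).$$

Since the $\beta_j$ have compact support, $u_t\in H$. If $t\|h\|_{L^\infty}\le\delta r$, the right-hand side is a convex combination of points of $K$ quasi-everywhere on $E$. Thus $u_t\in\mathcal K$.

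We have $\tilde u_t=z_j(t)$ almost everywhere with respect to $m_j$. The measure $m_j$ is carried by $E$ and charges no set of zero capacity. Hence $\xi'\in N_{\mathcal K}(u_0)$, and the expression under the limit in (4.3) equals $2\langle\xi',u_0-u_t\rangle/t^2$.

*Step 3: the errors.* We have

$$u_0-\bar u=\sum_{j\in J}\chi_j(z_j-\bar z)+\delta(1-\chi)\zeta(e-\bar z),\qquad\frac{u_t-u_0}t\to h+\sum_{j\in J}\chi_j(h_j-h)\ \text{ in }H .$$

Where $y\in2R_j$, both $z_j-\bar z$ and $h_j-h$ are $O(\ell)$. The gradients of the two sums are therefore $O(|\nabla y|)$, and they vanish almost everywhere outside $y^{-1}(\bigcup_J2R_j)$. By (4.2), both sums have squared norm $O(\varepsilon)$. The remaining term is made small by choosing $\delta$ last. Taking $t$ small and letting $\varepsilon\downarrow0$ proves (R).

To prove (T), take $m$ from Lemma 4.1(ii) with $\bar\lambda$ continuous on its carrier. Apply Lemma 4.3 with $y(x)=x$, $N=1$, $b_{j1}=\bar\lambda(x_j)$, and the given $\pi$. Because $a$ is independent of $\ell$, the measure $\xi':=a\sum_J\bar\lambda m_j$ can be made as close to $\bar\xi$ as we wish. It is carried by the compact set $C':=\bigcup_J\overline{R_j}\subset\Omega$, and $\pi(C')<\varepsilon$.

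Given $h\in C_c^\infty(\Omega\setminus C';\mathbb R^l)$, choose $\zeta$ as above and vanishing near $C'$. For small $\delta$, the pair $(\bar u+\delta\zeta(e-\bar z),\xi')$ has the required properties. ∎

We can now state our first main result.

**Theorem 4.5** (characterization of full stability for arbitrary convex constraints on values). *Let $d\ge2$, let $K\subset\mathbb R^l$ be closed and convex with nonempty interior, and let $\mathcal K=\mathcal K_0$. Write the reaction as $\bar\xi=\bar\lambda\mu$. Then $\bar u$ is a fully stable locally optimal solution to $\mathcal P(\bar w,\bar v)$ if and only if $B$ is a Legendre form on $H$ and*

$$B(h)+\int_E\Upsilon\big(\bar u+\psi,\bar\lambda,h\big)\,d\mu>0\quad\text{for all }h\in H\setminus\{0\}. \tag{4.4}$$

*In that case $\operatorname{tilt}(\bar u)=1/\min\{\alpha_\Sigma,\alpha_\infty\}$, with $\Sigma$ given by* (4.1).

*Proof.* Lemmas 4.2 and 4.4 verify (L), (R), and (T). Apply Lemma 2.3 and Proposition 2.2. ∎

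Note that the Legendre property is necessary on the whole space, even when the integral in (4.4) is infinite for every $h\ne0$. For Lorentz cones we obtain the Sobolev space counterpart of [22, Theorem 4.8].

**Corollary 4.6** (SSOSC for pointwise second-order cone constraints). *In Theorem* 4.5 *let $K$ be a product of Lorentz cones $\mathcal Q^j$. Let $V$ consist of the functions $h\in H$ such that, for each $j$ and $\mu$-almost every $x$ with $\bar\lambda^j(x)\ne0$,*

$$\langle\bar\lambda^j(x),h^j(x)\rangle=0,\qquad\text{and}\quad h^j(x)\in\mathcal Q^j\cup(-\mathcal Q^j)\ \text{ if }\ \bar z^j(x)=0 .$$

*Then $\bar u$ is fully stable if and only if $B$ is a Legendre form and*

$$B(h)+\sum_j\int_{\{\bar z^j\ne0\}}\frac{|\bar\lambda^j_0|}{\bar z^j_0}\Big(|h^j_r|^2-(h^j_0)^2\Big)d\mu>0\quad\text{for all }h\in V\setminus\{0\}.$$

*Proof.* Combine Theorem 4.5 with Proposition 3.3(i) and (iii). ∎

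Proposition 3.3 makes (4.4) equally explicit for semidefinite and polyhedral constraints. For polyhedra, every pointwise representation of $\bar\lambda$ by facet normals has to be tested, as in Kojima's condition [16] for perturbed right-hand sides. In the present setting tilts alone force this, and $\Upsilon$ cannot be replaced by $\kappa$.

**Example 4.7** (a Lorentz cone and a square pyramid). Let $l=3$, $E=\Omega$, $\psi=0$, $\bar u=0$, and $\bar v=0$. For $\beta\ge0$ and $u=(u_0,u_1,u_2)$ put

$$\varphi_0(u):=\int_\Omega\Big(\tfrac12|\nabla u|^2-\tfrac\beta2|u|^2+u_0\Big)dx .$$

Then $\mu$ is Lebesgue measure, $\bar\lambda=(-1,0,0)$, and $\alpha_\infty=1$. We compare the Lorentz cone with the pyramid $\{z\mid z_0\ge|z_1|,\ z_0\ge|z_2|\}$, which is a degenerate system of two second-order cone constraints.

In both cases $\bar\lambda\in\operatorname{int}N_K(0)$, so $\kappa(0,\bar\lambda,h)=\infty$ for all $h\ne0$. Integrating the finite-dimensional condition would predict full stability for every $\beta$. For the Lorentz cone, Corollary 4.6 confirms this.

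For the pyramid, $\bar\lambda$ is the average of either pair of opposite facet normals $(-1,\pm1,0)$ and $(-1,0,\pm1)$. By Proposition 3.3(iv), $\Sigma(h)=0$ if $h_0=0$ and $h_1h_2=0$ almost everywhere, and $\Sigma(h)=\infty$ otherwise. Thus $\bar u$ is fully stable exactly when $\beta$ is smaller than the first Dirichlet eigenvalue of $-\Delta$ on $\Omega$.

## 5. Characterization of full stability for constraints on gradients.

Now let $\mathcal K=\mathcal K_1$. Fix $r>0$ with $\mathbb B_r(0)\subset K$, and let $s_K$ be the support function of $K$. Every $u\in\mathcal K$ is Lipschitz and vanishes on $\partial\Omega$. Mollifying $(|u|-s)^+\operatorname{sign}u$ and letting $s\downarrow0$ shows that $\mathcal K\cap C_c^\infty(\Omega)$ is dense in $\mathcal K$.

For a finite vector measure $\sigma$ on $\Omega$ put $s_K(\sigma):=s_K(d\sigma/d|\sigma|)\,|\sigma|\ge r|\sigma|$. Its mass on an open set $U$ is the supremum of $\int\phi\,d\sigma$ over $\phi\in C_c(U;K)$, and so it is weakly* lower semicontinuous in $\sigma$. We call $\sigma$ a *multiplier* for $(u,\xi)$ if

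$$\langle\xi,\phi\rangle=\int\nabla\phi\,d\sigma\ \text{ for all }\phi\in C_c^\infty(\Omega),\qquad s_K(\sigma)(\Omega)=\langle\xi,u\rangle. \tag{5.1}$$

By density, the first condition already implies $s_K(\sigma)(\Omega)\ge\langle\xi,u\rangle$. For $\sigma\in L^2$, conditions (5.1) reduce to the KKT system

$$-\operatorname{div}\sigma=\xi,\qquad\sigma(x)\in N_K(\nabla u(x))\ \text{ almost everywhere}.$$

Let $\Lambda$ be the set of multipliers for $(\bar u,\bar\xi)$.

**Lemma 5.1** (existence and integrability of multipliers). *Every $(u,\xi)\in\operatorname{gph}N_{\mathcal K}$ has a multiplier. If $K$ is the unit ball, $\Omega$ is convex, and $\bar\xi\in L^2(\Omega)$, then $\Lambda\subset L^2(\Omega;\mathbb R^d)$.*

*Proof.* Let $g_K$ be the gauge of $K$. Normality gives $\langle\xi,\phi\rangle\le\langle\xi,u\rangle\max_xg_K(\nabla\phi(x))$ for $\phi\in C_c^\infty(\Omega)$. The Hahn–Banach and Riesz theorems provide a measure satisfying the first condition in (5.1) with $s_K(\sigma)(\Omega)\le\langle\xi,u\rangle$. It is a multiplier.

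For the second assertion write $\bar\xi=f$ and take $\sigma\in\Lambda$. Testing (5.1) with mollifications of $u_s:=(|\bar u|-s)^+\operatorname{sign}\bar u$ gives $\int fu_s\le|\sigma|(\{|\bar u|\ge s\})$. Since $|\sigma|(\Omega)=\int f\bar u$ and $|\bar u|\le\operatorname{dist}(\cdot,\partial\Omega)$, we obtain

$$|\sigma|\big(\{\operatorname{dist}(\cdot,\partial\Omega)<s\}\big)\le\int f(\bar u-u_s)\le s\|f\|_{L^1}.$$

Extend $\sigma$ by zero. Boundary cutoffs with gradient $O(1/s)$ now show that $\nu:=-\operatorname{div}\sigma$ is the sum of $f$ and a finite measure on $\partial\Omega$. Since $\int\bar u\,d\nu=|\sigma|(\Omega)$, the measure $\sigma$ has minimal mass among flows with this divergence, and $\bar u$ is a Kantorovich potential.

We use three results on optimal transport with the distance cost in a convex domain.

* Every minimal flow is induced by an optimal plan, and its variation is the transport density of that plan [26, section 4.2].
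* The transport density between two $L^2$ densities belongs to $L^2$ [26, section 4.3].
* The transport density between an $L^2$ density and its nearest-point projection onto $\partial\Omega$ belongs to $L^2$ [10].

The plan inducing $\sigma$ is carried by pairs with $|\bar u(x)-\bar u(x')|=|x-x'|$. Pairs with both ends on $\partial\Omega$ therefore contribute nothing. If exactly one end is on $\partial\Omega$, it is a nearest boundary point of the other. Split the plan according to the position of the two ends. The marginals of these parts inside $\Omega$ are bounded by $|f|$, so the last two results give $\sigma\in L^2$. ∎

The appropriate function $\Sigma$ now takes only two values:

$$\Sigma(h):=\begin{cases}0&\text{if }\langle\sigma(x),\nabla h(x)\rangle=0\text{ almost everywhere for some }\sigma\in\Lambda\cap L^2,\\ \infty&\text{otherwise.}\end{cases} \tag{5.2}$$

The next construction uses two successive laminations, a standard device in the calculus of variations.

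**Lemma 5.2** (removing the curvature). *If $d\ge2$ and $\Lambda\cap L^2\ne\emptyset$, then* (R) *and* (T) *hold for $\mathcal K_1$ and the function* (5.2).

*Proof.* Let $\sigma\in\Lambda\cap L^2$ and $\langle\sigma,\nabla h\rangle=0$ almost everywhere.

*Step 1: making the data affine on cubes.* We claim that for each $\eta>0$ there are finitely many disjoint closed cubes $R_j\subset\Omega$, vectors $p_j\in K$, $\sigma_j\in N_K(p_j)$, $q_j\perp\sigma_j$, and functions $u^0,h^0\in C_c^\infty(\Omega)$ such that

$$\nabla u^0\in(1+\eta)K\ \text{ on }\Omega,\qquad(\nabla u^0,\nabla h^0)=(p_j,q_j)\ \text{ on }R_j,$$

$$\|u^0-\bar u\|+\|h^0-h\|+\Big\|\sigma-\sum_j\sigma_j1_{R_j}\Big\|_{L^2}\le\eta .$$

Indeed, fix a small $\omega>0$. Choose $u^1\in\mathcal K\cap C_c^\infty$, $h^1\in C_c^\infty$, and $\sigma^1\in C_c$ so that $(\nabla u^1,\nabla h^1,\sigma^1)$ is within $\omega^3$ of $(\nabla\bar u,\nabla h,\sigma)$ in $L^2$. Outside a set $Z$ of measure at most $\omega^2$, the two triples differ by at most $\omega^2$, and $\sigma\in N_K(\nabla\bar u)$ and $\sigma\perp\nabla h$ hold.

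Take a grid so fine that the first triple oscillates by at most $\omega^2$ on each cube. In each cube contained in $\Omega$ but not in $Z$, let $(p_j,q_j,\sigma_j)$ be the value of the second triple at a point outside $Z$. Shrink this cube by the factor $1-\omega$ to obtain $R_j$. Using a cutoff in the margin, replace $u^1$ and $h^1$ on $R_j$ by affine functions with gradients $p_j$ and $q_j$. This changes their gradients by $O(\omega)$ uniformly. The measure of $\Omega\setminus\bigcup R_j$ tends to zero with $\omega$ and the grid size, which proves the claim.

Discard the cubes with $\sigma_j=0$, so that $p_j\ne0$ for the remaining ones. Fix $\theta\in(0,1/2)$, put $\delta:=\theta^3$, and take $\eta\le\delta/2$.

*Step 2: concentrating the multiplier.* Since $d\ge2$, there is a unit vector $n_j\perp\sigma_j$ with $q_j\in\mathbb Rn_j$. For $k\in\mathbb N$ and shifts $\tau_j\in[0,1]$ put

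$$A_j:=\big\{x\in\operatorname{int}R_j\ \big|\ k\langle n_j,x\rangle+\tau_j\in(0,\theta)+\mathbb Z\big\}.$$

We have, uniformly in the shifts,

$$\operatorname{div}\big(\theta^{-1}\sigma_j1_{A_j}\big)\to\operatorname{div}\big(\sigma_j1_{R_j}\big)\ \text{ in }H^{-1}\ \text{ as }k\to\infty. \tag{5.3}$$

To see this, write the difference of the two fields as $g_k1_{R_j}\sigma_j$. Here $g_k$ depends only on $\langle n_j,x\rangle$, is bounded by $1/\theta$, and tends weakly* to zero. Replacing $1_{R_j}$ by an $L^2$-close function $\chi\in C_c^\infty$ causes an error that is small uniformly in $k$. Since $n_j\perp\sigma_j$, we have $\operatorname{div}(g_k\chi\sigma_j)=g_k\langle\sigma_j,\nabla\chi\rangle$. This tends to zero weakly in $L^2$, and hence strongly in $H^{-1}$.

Let $T$ be a continuous $1$-periodic function with slope $-1$ on $(0,\theta)$ and $\theta/(1-\theta)$ on $(\theta,1)$. Take cutoffs $\chi_j\in C_c^\infty(\Omega;[0,1])$ equal to $1$ on $R_j$, with disjoint supports of measure at most $2|R_j|$. Put

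$$h':=h^0+\sum_j\chi_j\,\langle q_j,n_j\rangle\,k^{-1}T\big(k\langle n_j,x\rangle+\tau_j\big).$$

Then $h'$ is Lipschitz, $\nabla h'=0$ on every $A_j$, and $\limsup_k\|h'-h^0\|^2\le4\theta\|h^0\|^2$. Fix $k$ so large that $\|h'-h^0\|^2=O(\theta)$ and the total error in (5.3) is at most $\theta$.

*Step 3: releasing the constraint outside the layers.* Let $S$ be a continuous $1$-periodic function with slope $\delta-1$ on $(0,\delta)$ and $\delta$ on $(\delta,1)$. Put $b_j:=\frac{\delta r}2\operatorname{dist}(\cdot,\mathbb R^d\setminus A_j)$. For $n\in\mathbb N$ define

$$u':=(1-\delta)u^0+\sum_j\max\Big\{-b_j,\ \min\big\{b_j,\ n^{-1}S(n\langle p_j,x\rangle)\big\}\Big\}.$$

Almost everywhere on $A_j$, the gradient of $u'$ is one of $p_j$, $0$, and $(1-\delta)p_j\pm\nabla b_j$. Outside these sets it equals $(1-\delta)\nabla u^0$. Thus, with $A_j':=\{x\in A_j\mid\nabla u'=p_j\}$,

$$\nabla u'\in(1-\delta/2)K\quad\text{almost everywhere outside }\bigcup_jA'_j. \tag{5.4}$$

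As $n\to\infty$, the part of $A_j$ on which the truncation by $b_j$ is active has measure tending to zero. For large $n$ we therefore have $|A_j\setminus A'_j|\le2\delta|R_j|$ and $\|u'-u^0\|^2=O(\delta)$.

Set $\sigma':=\theta^{-1}\sum_j\sigma_j1_{A_j'}$ and $\xi':=-\operatorname{div}\sigma'$. Then $\xi'\in N_{\mathcal K}(u')$, and

$$\Big\|\sigma'-\theta^{-1}\sum_j\sigma_j1_{A_j}\Big\|_{L^2}^2\le\frac{2\delta}{\theta^2}\sum_j|\sigma_j|^2|R_j|=O(\theta).$$

Together with (5.3), this shows that $(u',\xi',h')\to(\bar u,\bar\xi,h)$ strongly as $\theta\downarrow0$. Since $\nabla h'=0$ on each $A_j$, we have $\langle\xi',h'\rangle=0$, and (5.4) gives $u'+th'\in\mathcal K$ for small $t$. This proves (R) with zero costs.

For (T), run the construction with $h=0$ and take $C:=\bigcup_j\overline{A_j}$. Averaging over the shifts shows that they can be chosen with $\pi(C)\le\theta\,\pi(\Omega)$. By (5.4), the pair $(u',\xi')$ serves for every smooth function compactly supported in $\Omega\setminus C$. ∎

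In the lower estimate the multipliers of the perturbed problems are merely measures, so the classical div-curl lemma does not apply. In the plane we can use stream functions instead, as Briane and Casado-Díaz did in their two-dimensional div-curl results [6].

**Lemma 5.3** (lower estimate in the plane). *If $d=2$ and $\Lambda\subset L^2$, then the function* (5.2) *satisfies* (L).

*Proof.* Take a test sequence with $h_k\rightharpoonup h$. Passing to a subsequence, we may assume that its costs are bounded, so that $\langle\xi_k,h_k\rangle\to0$. We must show that $\Sigma(h)=0$.

Let $\sigma_k$ be a multiplier for $(u_k,\xi_k)$. The masses $s_K(\sigma_k)(\Omega)=\langle\xi_k,u_k\rangle$ converge to $\langle\bar\xi,\bar u\rangle$. A subsequence of $\sigma_k$ therefore converges weakly* to some $\sigma$, and lower semicontinuity gives $\sigma\in\Lambda\subset L^2$. Convergence of the total masses and lower semicontinuity on open sets imply

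$$\limsup_{k\to\infty}\ r|\sigma_k|(C)\le\int_Cs_K(\sigma)\,dx\quad\text{for every compact }C\subset\Omega. \tag{5.5}$$

Approximate $u_k$ and $u_k+t_kh_k$ by $u_k^1,u_k^2\in\mathcal K\cap C_c^\infty$ with errors $o(t_k)$ in $H$. Put $g_k:=(u_k^2-u^1_k)/t_k$, so that $g_k\rightharpoonup h$. For $i=1,2$, the measure $s_K(\sigma_k)-\langle\nabla u^i_k,\sigma_k\rangle$ is nonnegative and has mass $\langle\xi_k,u_k-u^i_k\rangle=o(t_k)$. Subtracting the two shows that

$$\text{the measures }\langle\nabla g_k,\sigma_k\rangle\text{ tend to zero in total variation.} \tag{5.6}$$

Write $\xi_k=-\operatorname{div}F_k$ with $F_k\to F$ in $L^2$, and fix an open square $U$ with $\overline U\subset\Omega$. On $U$ we have $\sigma_k=F_k+\nabla^\perp\vartheta_k$, where $\nabla^\perp=(-\partial_2,\partial_1)$ and the functions $\vartheta_k$ have mean zero and are bounded in $BV(U)$.

We claim that $\{\vartheta_k\}$ is precompact in $L^2(U)$. Divide $U$ into $n^2$ equal squares $R$, and let $P_n$ replace a function by its averages on these squares. The planar Sobolev–Poincaré inequality for $BV$ gives

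$$\|\vartheta_k-P_n\vartheta_k\|^2_{L^2(U)}\le c\sum_R|\nabla\vartheta_k|(R)^2\le c\,|\nabla\vartheta_k|(U)\max_R|\nabla\vartheta_k|(R),$$

with $c$ independent of $n$. By (5.5) and the convergence of $F_k$, the upper limit in $k$ of the right-hand side tends to zero as $n\to\infty$. Since $P_n$ has finite rank, the claim follows.

Along a subsequence, $\vartheta_k\to\vartheta$ in $L^2(U)$ with $\nabla^\perp\vartheta=\sigma-F\in L^2$. For $\phi\in C_c^\infty(U)$, integration by parts gives

$$\int\phi\,\nabla g_k\,d\sigma_k=\int\big\langle\phi F_k-\vartheta_k\nabla^\perp\phi,\nabla g_k\big\rangle dx\ \to\ \int\big\langle\phi F-\vartheta\nabla^\perp\phi,\nabla h\big\rangle dx=\int\phi\,\langle\sigma,\nabla h\rangle\,dx .$$

By (5.6) the limit is zero. As $U$ and $\phi$ are arbitrary, $\langle\sigma,\nabla h\rangle=0$ almost everywhere. ∎

This brings us to the second main result.

**Theorem 5.4** (curvature-free conditions for gradient constraints). *Let $\mathcal K=\mathcal K_1$, where $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain and $K$ is compact and convex with $0\in\operatorname{int}K$. Consider the condition that $B$ is a Legendre form and*

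$$B(h)>0\ \text{ whenever }h\ne0\text{ and }\langle\sigma,\nabla h\rangle=0\text{ a.e. for some }\sigma\in\Lambda\cap L^2. \tag{5.7}$$

(i) *If $d\ge2$ and $\Lambda\cap L^2\neq\emptyset$, this condition is necessary for full stability of $\bar u$, and also for tilt stability.*

(ii) *If $d=2$ and $\Lambda\subset L^2$, it is necessary and sufficient. In that case $\operatorname{tilt}(\bar u)=1/\min\{\alpha_\Sigma,\alpha_\infty\}$, with $\Sigma$ given by* (5.2).

*Proof.* Assertion (i) follows from Lemma 5.2, Lemma 2.3(ii), and Proposition 2.2. For (ii), the set $\Lambda$ is nonempty by Lemma 5.1, and we use Lemma 5.3 and Lemma 2.3(i) in addition. ∎

**Corollary 5.5** (full stability under the torsion constraint). *Let $\Omega\subset\mathbb R^2$ be bounded and convex, let the constraint be $|\nabla u|\le1$, and let $\bar\xi\in L^2(\Omega)$. Then the system*

$$-\operatorname{div}(a\nabla\bar u)=\bar\xi,\qquad0\le a\in L^2(\Omega),\qquad a\,(1-|\nabla\bar u|)=0$$

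*has a solution. The point $\bar u$ is fully stable if and only if $B$ is a Legendre form and, for every solution $a$, we have $B(h)>0$ for all $h\ne0$ with $a\langle\nabla\bar u,\nabla h\rangle=0$ almost everywhere.*

*Proof.* By Lemma 5.1, the set $\Lambda$ is nonempty and consists of the fields $a\nabla\bar u$ with $a$ as above. Apply Theorem 5.4(ii). ∎

If the SSOSC of [22] is applied formally at each point to the Lorentz cone constraint on $(1,\nabla u)$, it adds the term $\int a|\nabla h|^2dx$ to $B(h)$. The last example shows that the resulting condition does not imply stability, even for smooth data.

**Example 5.6** (a strongly convex Lagrangian without tilt stability). Let $\Omega$ be the unit disc in $\mathbb R^2$ and $K$ the unit ball. Choose $\bar u\in\mathcal K\cap C_c^\infty(\Omega)$ and $\bar h\in C_c^\infty(\Omega)$ with $\bar u=x_1$ and $\bar h=x_2$ on a small disc $U$ about the origin. Take $0\le a\in C_c^\infty(U)$ with $A:=\int a\,dx>\|\bar h\|^2$. Let $\bar v=0$ and

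$$B(h):=\|h\|^2-\frac1A\Big(\int a\,\partial_2h\,dx\Big)^2,\qquad\varphi_0(u):=\tfrac12B(u-\bar u)-\int a\,\partial_1u\,dx .$$

Then $\bar\xi=-\partial_1a$, and $\sigma=a\nabla\bar u$ is a smooth multiplier. By the Cauchy–Schwarz inequality,

$$B(h)+\int a|\nabla h|^2dx\ge\|h\|^2\quad\text{for all }h\in H .$$

Hence the Lagrangian $\varphi_0(u)+\frac12\int a(|\nabla u|^2-1)\,dx$ is strongly convex, with its minimum at $\bar u$. It follows that $\varphi_0(u)\ge\varphi_0(\bar u)+\frac12\|u-\bar u\|^2$ on all of $\mathcal K$.

On the other hand, $\langle\sigma,\nabla\bar h\rangle=0$ and $B(\bar h)=\|\bar h\|^2-A<0$. By Theorem 5.4(i), the unique global minimizer $\bar u$ is not tilt stable.

## 6. Concluding remarks.

The curvature term that decides full stability in finite dimensions does not pass unchanged to $H^1_0$. For constraints on values it must be convexified in the multiplier, and Theorem 4.5 settles this case for every closed convex set with nonempty interior. For constraints on the gradient of a scalar function with a square integrable multiplier it is lost altogether, although it still contributes to quadratic growth at the reference point.

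The results for gradients are less complete than those for values. We proved sufficiency only for $d=2$ and $\Lambda\subset L^2$. For $d\ge3$ one would need to rule out that the perturbed multipliers concentrate on sets of vanishing capacity, and we do not know whether this can happen for the constraint $|\nabla u|\le1$. Our results also do not cover singular reference multipliers in (1.3), gradients of vector functions, or perturbations that deform $K$ instead of translating the feasible set.
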